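# Heterogeneous multi-reference alignment over SO(2) from two moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heterogeneous multi-reference alignment (MRA), each observation is a noisy, randomly rotated copy of one of $K$ unknown signals. Existing guarantees rely on moments of order three or higher, and so need at least on the order of $\sigma^6$ observations at noise level $\sigma$. We show that two moments suffice when each class has its own unknown rotation distribution, and we determine how many classes they can separate. For generic signals of bandwidth $B$ and generic distributions, the threshold is $K=\frac{3-\sqrt5}{2}B$, up to an additive $O(\log^2B)$. Below it, the sample complexity is of order $\sigma^4$. Above it, or when two classes share a distribution, it is at least of order $\sigma^6$. We also give a frequency marching algorithm for signals and a polynomial-time spectral algorithm for images.

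## I. Introduction

Let $x_1,\dots,x_K$ be unknown signals in a finite-dimensional space on which $\mathrm{SO}(2)$ acts. We observe

$$y_i=g_i\cdot x_{j_i}+\varepsilon_i,\qquad i=1,\dots,n, \tag{I.1}$$

independently over $i$. The hidden label $j_i$ equals $j$ with probability $w_j$. Given the label, the rotation $g_i$ is drawn from a distribution $\rho_j$. The noise $\varepsilon_i$ is white Gaussian with known variance $\sigma^2$. The weights and the distributions are unknown. The task is to recover the signals, up to their order and a separate rotation of each.

The model is motivated by single-particle cryo-electron microscopy (cryo-EM). A sample often contains several conformations of a molecule, and different conformations need not prefer the same orientations.

For $K=1$, Drozatz, Bendory and Sharon [1] recover the signal from the first two moments. They write the second moment as a Toeplitz matrix, determined by the distribution, conjugated by a diagonal matrix, determined by the signal. For $K$ classes, the second moment is a sum of $K$ such products. We ask whether the terms of this sum can be recovered, and for how large a $K$.

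The answer governs the sample complexity. Two moments can be estimated from $n\gg\sigma^4$ observations, whereas models that share two moments cannot be distinguished when $n\ll\sigma^6$ [4], [5]. Section II gives the threshold for 1-D signals and a frequency marching algorithm. Section III treats images, and the proofs are in the appendices.

**Contribution.** The benefit of a non-uniform distribution is known for a single signal under cyclic shifts [2], $\mathrm{SO}(2)$ [1] and $\mathrm{SO}(3)$ [3]. Heterogeneous MRA has been studied through moments of order at least three [6]–[10]. To our knowledge, this paper gives the first guarantee at sample complexity $\sigma^4$ for several signals. The recovery is unique, rather than up to a finite list, and the number of classes is asymptotically optimal.

The principle that sources can be separated through differences in their second-order statistics comes from blind source separation [11], [12]. Our spectral algorithm is an instance of it, and needs at least as many radial channels as classes. The main theorem has a single channel and linearly many classes. Its proof is a rank computation followed by a criterion of Massarenti and Mella [13], a route previously taken for Gaussian mixtures [14]. In the rank computation we assign disjoint sets of coordinates to different classes, in the spirit of [15].

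## II. 1-D Heterogeneous MRA over SO(2)

We identify a real $B$-bandlimited signal with its Fourier coefficients $x[k]$, $|k|\le B$, where $x[-k]=\overline{x[k]}$. Rotation by $\phi$ multiplies $x[k]$ by $e^{-\iota k\phi}$, with $\iota=\sqrt{-1}$. As in [1], the noise satisfies $\mathbb E\,\varepsilon[k]\varepsilon[l]=\sigma^2\delta_{k+l,0}$. Define

$$c_j[m]=w_j\int e^{-\iota m\phi}\,d\rho_j(\phi),$$

so that $c_j[0]=w_j$. We work with the first moment and the debiased second moment,

$$M_1[k]=\mathbb E\,y[k],\qquad H[k,l]=\mathbb E\,y[k]y[l]-\sigma^2\delta_{k+l,0}.$$

Conditioning on the label and the rotation gives the following formulas.

**Lemma II.1.** *For $|k|,|l|\le B$,*

$$M_1[k]=\sum_{j=1}^K x_j[k]\,c_j[k],\qquad H[k,l]=\sum_{j=1}^K x_j[k]\,x_j[l]\,c_j[k+l]. \tag{II.1}$$

Reversing the columns of $H$ gives the Toeplitz form used in [1].

A property holds for a *generic* model if it holds outside a proper real algebraic subset of the parameters $x_j[k]$ and $c_j[m]$, $|m|\le 2B$. The exceptional parameters have Lebesgue measure zero.

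### A. The Number of Recoverable Classes

Let $\kappa=(3-\sqrt5)/2\approx0.382$, the inverse square of the golden ratio.

**Theorem II.2.** *There is an absolute constant $C$ such that the following holds for $B\ge9$.*

1. *Suppose that*
$$K\le\max\{\kappa B-C\log^2B,\ B/4-24\}.$$
*Then the first two moments of a generic model determine its signals and weights among all models with $K$ classes, up to a permutation and a rotation of each signal.*
2. *Suppose that $K\ge\kappa B+1$. Then, arbitrarily close to a generic model, there are models with the same first two moments and different signal orbits.*

The constant has a simple explanation. The antidiagonal $k+l=m$ of the symmetric matrix $H$ has

$$n_m=B+1-\lceil |m|/2\rceil$$

distinct entries. It also carries $K$ unknowns $c_j[m]$, so it leaves $(n_m-K)_+$ equations for the signals. These numbers add up to about $2(B-K)^2$, while the signals have about $2BK$ unknowns. Equating the two gives $K=\kappa B$. The difficulty is to prove that essentially all of these equations are independent, and that their solution is unique. This is done in Appendices A and B. Part 2 is proved in Appendix C.

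For comparison, under uniform rotations the moments of order at most three consist of $B^2/2+O(B)$ real numbers. They can therefore determine at most $B/4+O(1)$ generic signals. Class-dependent distributions allow more classes to be recovered from fewer moments.

The dependence on the class is essential.

**Proposition II.3.** *Suppose that two classes have positive weights, signals in different orbits, and distributions that are rotations of one another. Then there is another model with the same first two moments and different signal orbits.*

To state the statistical consequences, let $\operatorname{dist}$ denote the Euclidean distance between two lists of signals, minimized over permutations and rotations.

**Corollary II.4.** *Fix a model, and let $\sigma\ge1$.*

1. *In the setting of Theorem II.2(1), suppose that a bound on the norms of the signals is known. Then a least-squares fit of the first two empirical moments satisfies*
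$$\mathbb E\operatorname{dist}^2\le C'\sigma^4/n,$$
*where $C'$ does not depend on $\sigma$ or $n$. Conversely, there is a model with different signal orbits that cannot be distinguished from the given one when $n=o(\sigma^4)$.*
2. *In the settings of Theorem II.2(2) and Proposition II.3, there is a model with different signal orbits that cannot be distinguished from the given one when $n=o(\sigma^6)$.*

Proposition II.3 is proved in Appendix C, and Corollary II.4 in Appendix D.

### B. Frequency Marching Algorithm

Once the classes have been separated at low frequencies, each further frequency requires only two linear systems. This extends the frequency marching of [1], [16].

**Algorithm 1: Frequency marching for $K$ signals**

**Input:** $M_1$, $H$, $K$. **Output:** $x_j[k]$ and $c_j[k]$ for $|k|\le B$.

1. Set $b=4K+96$. Find a conjugate-symmetric solution of (II.1) restricted to $|k|,|l|\le b$. Keep $x_j[k]$ and $c_j[k]$ for $|k|\le b$.
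2. For $k=b+1,\dots,B$:
   - Solve $\sum_j x_j[p]\,x_j[k-p]\,c_j[k]=H[p,k-p]$, $1\le p\le K$, for the $c_j[k]$.
   - Solve $\sum_j x_j[-p]\,c_j[k-p]\,x_j[k]=H[k,-p]$, $1\le p\le K$, for the $x_j[k]$.
   - Fill in frequency $-k$ by conjugation.

**Proposition II.5.** *Let $B\ge4K+96$. Given the exact moments of a generic model, Algorithm 1 recovers the signals, the weights and the first $B$ Fourier coefficients of each distribution, up to a permutation and a rotation of each class.*

The proof is in Appendix E. Step 2 takes $O(BK^3)$ arithmetic operations. Step 1 is a polynomial system in $O(K^2)$ unknowns, whose size does not depend on $B$. We do not know how to solve it in time polynomial in $K$.

## III. 2-D Heterogeneous MRA over SO(2)

As in [1], an image is described by its Fourier–Bessel coefficients $x[k,q]$, with $|k|\le B$ and $0\le q<Q_{|k|}$. They satisfy $x[-k,q]=\overline{x[k,q]}$, and rotation by $\phi$ multiplies $x[k,q]$ by $e^{-\iota k\phi}$.

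Let $X_k$ be the $Q_{|k|}\times K$ matrix with columns $x_j[k,\cdot]$, and let $C_m=\operatorname{diag}(c_1[m],\dots,c_K[m])$. The first moment and the debiased second moment have blocks

$$M_1[k]=X_kC_k\mathbf 1,\qquad H[k,l]=X_kC_{k+l}X_l^{T}. \tag{III.1}$$

Theorem II.2(1) carries over to images. Apply it to the coefficients with $q=0$. For each remaining coefficient $(k,q)$ with $k\ge0$, the entries $H[(k,q),(-p,0)]$, $1\le p\le K$, then form a generically invertible linear system.

### A. Spectral Algorithm

When the two lowest angular frequencies have at least $K$ radial coefficients, one eigendecomposition separates the classes. It amounts to a canonical correlation analysis between frequencies $0$ and $1$. Below, $A^+$ denotes the pseudo-inverse of the best rank-$K$ approximation of $A$.

**Algorithm 2: A spectral algorithm for $K$ images**

**Input:** $M_1$, $H$, $K$. **Output:** $X_k$ and $C_k$ for $0\le k\le B$.

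1. $Z\gets H[0,-1]\,H[1,-1]^+\,H[1,0]\,H[0,0]^+$.
2. Let $\mu_1,\dots,\mu_K$ be the eigenvalues of $Z$ of largest modulus, and let the columns of $V$ be corresponding eigenvectors.
3. $\alpha\gets V^+M_1[0]$ and $\beta\gets\operatorname{diag}\big(V^+H[0,0](V^+)^T\big)$.
4. $X_0\gets V\operatorname{diag}(\beta_j/\alpha_j)$, $\ C_0\gets\operatorname{diag}(\alpha_j^2/\beta_j)$, $\ C_1\gets C_0\operatorname{diag}(|\mu_j|^{1/2})$.
5. $X_1\gets H[1,0](X_0^T)^+C_1^{-1}$.
6. For $k=2,\dots,B$:
   - $X_k\gets H[k,-1](X_1^*)^+C_{k-1}^{-1}$.
   - Fit the diagonal matrix $C_k$ to $X_kC_k=H[k,0](X_0^T)^+$ by least squares.

**Proposition III.1.** *Assume the following conditions.*

1. *$X_0$ and $X_1$ have rank $K$, and no $X_k$ has a zero column.*
2. *$c_j[k]\ne0$ for all $j$ and $0\le k\le B$.*
3. *The numbers $|c_j[1]|/w_j$ are distinct.*

*Then, given exact moments, Algorithm 2 recovers all $X_k$ and $C_k$, up to a permutation and a rotation of each class. Given empirical moments with $\sigma\ge1$ and $n/\sigma^4\to\infty$, its error is $O_P(\sigma^2/\sqrt n)$.*

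The proof is in Appendix E. The third condition says that no two classes have equally concentrated rotations, as measured by the first Fourier coefficient. Some condition of this kind is necessary, because Proposition II.3 and its proof also apply to images.

## IV. Outlook: Heterogeneity in Cryo-EM

In model (I.1), the rotation distribution of a class acts as a label that is visible in the second moment. For 1-D signals, this label separates as many classes as the count of equations permits, up to $O(\log^2B)$.

Three questions remain open. The first is whether the initialization of Algorithm 1 can be carried out in time polynomial in $K$. The second concerns images with $Q$ radial coefficients per frequency, where the analogous count suggests a threshold of order $BQ$. The third is whether preferred orientations separate conformations under $\mathrm{SO}(3)$ and tomographic projection, as cryo-EM requires.

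## Appendix A. The Rank of the Moment Map

In this appendix all parameters are complex, and no conjugate symmetry is imposed. By enlarging the absolute constants, we may assume $B\ge96$. Put

$$N=2B+1,\qquad a=\tfrac{\sqrt5-1}{2},\qquad m_0=2\lfloor aB\rfloor .$$

Thus $a+a^2=1$, $\kappa=a^2$ and $B\le m_0<2B$.

An *entry* is an unordered pair $\{k,l\}$ of frequencies in $[-B,B]$, with $k=l$ allowed. Let $\Omega_m$ be the set of entries with $k+l=m$. It has $n_m$ elements, and each frequency lies in at most one of them. Hence different rows of the $n_m\times K$ matrix

$$V_m=\big(x_j[k]x_j[l]\big)_{\{k,l\}\in\Omega_m,\ j\le K}$$

involve different variables, and $V_m$ generically has maximal rank. For $|m|\le m_0$ we have $n_m\ge\kappa B+1$.

Let $\Omega=\bigcup_{|m|\le m_0}\Omega_m$, and define

$$\Phi(x,c)=\big(x[k]x[l]c[k+l]\big)_{\{k,l\}\in\Omega},\qquad x\in\mathbb C^N,\ c\in\mathbb C^{2m_0+1}.$$

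**Proposition A.1.** *There is an absolute constant $C_1$ with the following property. If*
$$K\le\max\{\kappa B-C_1\log^2B,\ B/4-23\},$$
*then, at a generic point, the kernel of the differential of $\sum_{j\le K}\Phi(x_j,c_j)$ consists exactly of the vectors*

$$\delta x_j[k]=(s_j+\beta_jk)\,x_j[k],\qquad \delta c_j[m]=-(2s_j+\beta_jm)\,c_j[m], \tag{A.1}$$

*with $s_j,\beta_j\in\mathbb C$.*

These vectors always lie in the kernel, and generically they span a space of dimension $2K$. It therefore suffices to find one point where the kernel has dimension $2K$. We will give each class its own antidiagonals.

### A. The equations of one class

For a set $S\subset[-m_0,m_0]$ of integers, consider the equations

$$f(k)+f(l)+g(k+l)=0,\qquad \{k,l\}\in\bigcup_{m\in S}\Omega_m, \tag{A.2}$$

in the unknowns $f\in\mathbb C^N$ and $g\in\mathbb C^S$. Denote their rank by $\operatorname{rk}(S)$. Every affine $f$ extends to a solution, so $\operatorname{rk}(S)\le N+|S|-2$. For $t\ge1$, write $P_t=\{2t-1,2t\}$ and $P_{-t}=-P_t$.

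**Lemma A.2.** *Let $t,t'\ge1$.*

1. *If $|S|\le2$, then $\operatorname{rk}(S)=\sum_{m\in S}n_m$.*
2. *If $S\supset P_t\cup P_{-t'}$ and $t+t'\le B$, then $f$ is affine in every solution of (A.2). Hence $\operatorname{rk}(S)=N+|S|-2$.*
3. *If $m'\in P_{-t'}$ and $2t+t'\le B$, then $\operatorname{rk}(P_t\cup\{m'\})\ge N$. The same holds with all signs reversed.*

*Proof.* (1) Suppose the equations are dependent, and consider the entries that have nonzero coefficients in a dependence. A frequency $k$ that occurs in one of them must occur in two, since $f(k)$ has to cancel. Thus $S=\{m,m'\}$ with $m\ne m'$, and the set of occurring frequencies is closed under both $k\mapsto m-k$ and $k\mapsto m'-k$. It is then closed under translation by $m'-m$, which is impossible for a finite nonempty set.

(2) Let $m=2t-1$ and $m-B\le k<B$. Subtracting the equations of $\{k,m-k\}$ and $\{k+1,m-k\}$ gives

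$$f(k+1)-f(k)=g(m)-g(m+1). \tag{A.3}$$

So $f$ is affine on $W_t=[2t-1-B,B]$. By symmetry it is affine on $-W_{t'}$. These intervals cover $[-B,B]$ and share at least three integers, so $f$ is affine. The function $g$ is determined by $f$.

(3) Again $f$ is affine on $W_t$. If $-B\le k\le2t-2-B$, then

$$B\ \ge\ m'-k\ \ge\ B+2-2t-2t'\ \ge\ 2t-1-B.$$

So $m'-k\in W_t$, and $f(k)$ is determined by $f|_{W_t}$ and $g(m')$. The solution space has dimension at most $3$ inside $\mathbb C^{N+3}$. ∎

### B. Decoupling the classes

Call $S$ *$K$-admissible* if there is a set $R$ of entries in $\bigcup_{m\in S}\Omega_m$ whose equations have rank $N+|S|-2$ and which satisfies

$$|\Omega_m\setminus R|\ge K+2|S|^2+3|S|\qquad\text{for all }m\in S. \tag{A.4}$$

**Lemma A.3.** *If $K\le\kappa B$ and there are pairwise disjoint $K$-admissible sets $S_1,\dots,S_K$, then the conclusion of Proposition A.1 holds.*

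*Proof.* Let $c_j$ be the indicator of $S_j$, and let the $x_j$ be generic. Write $\delta x_j[k]=f_j(k)x_j[k]$.

If $m$ belongs to no $S_j$, the kernel equations on $\Omega_m$ read $V_m(\delta c_i[m])_i=0$. They force $\delta c_i[m]=0$ for all $i$.

If $m\in S_j$, divide the equation of $\{k,l\}\in\Omega_m$ by $x_j[k]x_j[l]$. With $z_i=x_i/x_j$, it becomes

$$f_j(k)+f_j(l)+\delta c_j[m]+\sum_{i\ne j}\delta c_i[m]\,z_i[k]z_i[l]=0. \tag{A.5}$$

The systems (A.5) for different $j$ have disjoint sets of unknowns, and each has a solution space of dimension at least two. We show that this dimension is exactly two for generic $(z_i)_{i\neq j}$. By semicontinuity of rank, one choice of the $z_i$ suffices, and this choice may contain zeros.

Fix $j$, write $S=S_j$, and take $R$ as in (A.4). For each $i\ne j$ in turn, choose entries $e_{i,m}\in\Omega_m\setminus R$, one for each $m\in S$. Let $Y_i$ be the set of frequencies in the entries chosen so far for the index $i$. When choosing $e_{i,m}$, avoid the following entries of $\Omega_m$:

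- those chosen for an earlier index, of which there are fewer than $K$;
- those containing a frequency $m'/2$ with $m'\in S$, of which there are at most $|S|$;
- those meeting $Y_i\cup(S-Y_i)$, of which there are at most $2|S|(|S|+1)$.

By (A.4), a choice is always available. Let $z_i$ be the indicator of the final set $Y_i$. By construction, for each $m\in S$ the function $z_i[k]z_i[l]$ on $\Omega_m$ is the indicator of the single entry $e_{i,m}$.

On $R$, the system (A.5) now coincides with (A.2), with $g=\delta c_j$. Hence $f_j$ is affine, and the first three terms of (A.5) add up to zero at every entry. The equation at $e_{i,m}$ then gives $\delta c_i[m]=0$ for $i\ne j$. So the solution space has dimension two, and the whole kernel has dimension $2K$. ∎

To construct $R$, we use matroid intersection [17] in the following form. Given nonnegative integer quotas $u_m$, the largest number of independent equations in (A.2) that use at most $u_m$ entries of each $\Omega_m$ equals

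$$\min_{S'\subset S}\Big\{\operatorname{rk}(S')+\sum_{m\in S\setminus S'}u_m\Big\}. \tag{A.6}$$

### C. Proof of Proposition A.1 for $K\le B/4-23$

Take $S_j=P_j\cup P_{-j}$ for $1\le j\le K$, and the quota $u=\lceil B/2\rceil+1$ on each antidiagonal. Here $n_m=B+1-j\ge3B/4$ for $m\in S_j$. We need (A.6) to be at least $N+2=2B+3$.

If $|S'|\le2$, Lemma A.2(1) bounds the expression in (A.6) below by $4u\ge2B+4$. If $|S'|=3$, it bounds the expression below by $2(B+1-j)+u\ge2B+3$. The case $S'=S_j$ is Lemma A.2(2). Finally,

$$n_m-u\ge B/2-K-\tfrac12\ge K+44,$$

which is (A.4) for $|S|=4$. Lemma A.3 applies. ∎

### D. Proof of Proposition A.1 for $K\le\kappa B-C_1\log^2B$

We must now distribute almost all of the antidiagonals among the classes, with almost no waste.

**Step 1: Packets.** For $1\le t<aB$ and $m\in P_{\pm t}$, define the *capacity* of $m$ as $v_m=aB-t$. Then

$$n_m=v_m+\kappa B+1. \tag{A.7}$$

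Write $v(S)=\sum_{m\in S}v_m$. For $r\ge0$, let

$$T_r=\{t\in\mathbb Z_{\ge1}:\ a^{r+2}B<aB-t\le a^{r+1}B\}.$$

These are disjoint intervals of integers. Since $a^{r+1}-a^{r+2}=a^{r+3}$, we have $|T_r|\ge\lfloor a^{r+3}B\rfloor-1$.

For $t\in T_r$, let $t^*=\min T_r+\max T_r-t$. Since $a^{r+1}+a^{r+2}=a^r$,

$$a^rB-1<(aB-t)+(aB-t^*)\le a^rB+1. \tag{A.8}$$

Call $P_t\cup P_{-t^*}$ a *packet of type $r$*. There are $|T_r|$ packets of type $r$, and all packets are pairwise disjoint. A packet of type $r$ consists of four antidiagonals, whose total capacity is within $2$ of $2a^rB$.

**Step 2: Packing.** A *set of level $i\ge0$* is a union of $i+1$ packets, one of each of the types

$$1,\ 3,\ \dots,\ 2i-1,\quad\text{and}\quad 2i.$$

Thus a set of level $0$ is a single packet of type $0$. Repeated use of $a^{r+1}+a^{r+2}=a^r$ gives $a+a^3+\dots+a^{2i-1}+a^{2i}=1$. Every such set $S$ therefore satisfies

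$$|v(S)-2B|\le|S|/2. \tag{A.9}$$

For each $i$ with $a^{2i+3}B\ge2$, we form $K_i=\lfloor a^{2i+3}B\rfloor-1$ sets of level $i$. There are enough packets to make all of these sets disjoint. Indeed, type $2i$ is requested $K_i\le|T_{2i}|$ times. If type $2i+1$ is requested at all, the number of requests is

$$\sum_{i'>i}K_{i'}\le\frac{a^{2i+5}}{1-a^2}B-1=a^{2i+4}B-1,$$

and this integer is at most $|T_{2i+1}|$.

There are $O(\log B)$ levels, and $\sum_{i\ge0}a^{2i+3}=\kappa$. We thus obtain $\kappa B-O(\log B)$ disjoint sets, each of size $O(\log B)$.

**Step 3: Ranks.** Let $S$ be one of these sets. Its *main packet* $P_t\cup P_{-t^*}$ is its packet of type $0$ or $1$. By (A.8), $t+t^*<aB+1$, so Lemma A.2(2) gives

$$\operatorname{rk}(S)=N+|S|-2. \tag{A.10}$$

We claim that every proper subset $S'\subsetneq S$ satisfies

$$\operatorname{rk}(S')\ge v(S')-|S|/2\qquad\text{or}\qquad\operatorname{rk}(S')\ge2B. \tag{A.11}$$

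If $|S'|\le2$, the first inequality follows from Lemma A.2(1). In general, that lemma and (A.7) show that any two distinct elements $m,m'\in S'$ give

$$\operatorname{rk}(S')\ge v_m+v_{m'}+2\kappa B. \tag{A.12}$$

Three cases remain.

- *Level $0$ and $|S'|=3$.* The third capacity is at most $aB<2\kappa B$. So (A.12) gives the first inequality in (A.11).
- *Positive level, $|S'|\ge3$, and at most two main antidiagonals in $S'$.* Choose $m,m'$ so that they include the main ones. The antidiagonals outside the main packet have total capacity at most $2(1-a)B+|S|/2=2\kappa B+|S|/2$. Again (A.12) gives the first inequality.
- *Positive level and at least three main antidiagonals in $S'$.* By symmetry, assume that $S'$ contains $P_t$ and an element of $P_{-t^*}$. Since $t\in T_1$, we have $t<(a-a^3)B=a^2B$. Hence $2t+t^*<a^2B+aB+1=B+1$, and Lemma A.2(3) gives the second inequality.

This proves (A.11).

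**Step 4: Admissibility.** Take the quotas $u_m=\lceil v_m\rceil+2|S|$. For $S'\subsetneq S$,

$$\sum_{m\in S\setminus S'}u_m\ge v(S\setminus S')+2|S|.$$

Together with (A.9), either alternative in (A.11) makes the expression in (A.6) at least $2B+|S|\ge N+|S|-2$. The case $S'=S$ is (A.10). So there is a set $R$ of rank $N+|S|-2$ that respects the quotas.

By (A.7), $|\Omega_m\setminus R|\ge\kappa B-2|S|$. Hence $S$ is $K$-admissible whenever $K\le\kappa B-2|S|^2-5|S|$. Since $|S|=O(\log B)$, a sufficiently large $C_1$ yields $K$ disjoint $K$-admissible sets. Lemma A.3 completes the proof. ∎

## Appendix B. Proof of Theorem II.2(1)

We use the following result of Massarenti and Mella [13, Theorem 1.5], stated here for affine cones.

> Let $\mathcal X\subset\mathbb C^D$ be an irreducible cone of dimension $d$ that is contained in no hyperplane. Suppose that the sums of $K+1$ points of $\mathcal X$ form a set of dimension $(K+1)d$. Suppose also that the Gauss map of $\mathbb P\mathcal X$, which sends a smooth point to its tangent space, is generically finite. Then a general sum of $K$ points of $\mathcal X$ has only one expression as such a sum, up to order.

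Let $\mathcal X\subset\mathbb C^\Omega$ be the Zariski closure of the image of $\Phi$. It is an irreducible cone. It lies in no hyperplane, because the coordinates of $\Phi$ are distinct monomials. By Proposition A.1 with one class, $d=N+2m_0-1$. For a suitable $C$, Proposition A.1 also applies with $K+1$ classes, and gives the required dimension $(K+1)d$.

**The Gauss map.** Let $F\subset\mathbb C^\Omega$ be the space of functions of the form $f(k)+f(l)+g(k+l)$. The images under $\Phi$ of parameters without zero coordinates form a torus, which is open and dense in $\mathcal X$. The tangent space at a point $\tau$ of this torus is $\tau F$, where the product is entrywise. It therefore suffices to show that $\tau F=F$ forces $\tau$ to be constant.

The indicator $\mathbf 1_m$ of $\Omega_m$ belongs to $F$, so $\tau\mathbf 1_m=f(k)+f(l)+g(k+l)$ for some $f,g$. This function vanishes on the antidiagonals in $P_t\cup P_{-t}$ for at least one $t\in\{1,2\}$. By Lemma A.2(2), $f$ is affine. Hence $\tau$ is constant on each $\Omega_m$.

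The indicator of the entries containing the frequency $B$ also belongs to $F$. Write its product with $\tau$ as $f(k)+f(l)+g(k+l)$. This function vanishes on all entries that avoid $B$. The subtraction in (A.3), applied to the antidiagonals $-1$ and $0$, shows that $f$ is affine on $[-B,B-1]$. After adjusting $g$, we may assume that $f$ vanishes there. Every antidiagonal has an entry avoiding $B$, so $g=0$.

Thus $\tau=f(B)$ on all entries containing $B$. These entries meet every $\Omega_m$ with $0\le m\le m_0$. The same argument with the frequency $-B$ covers $-m_0\le m\le0$. So $\tau$ is constant.

**Recovering the signals.** The criterion now provides a nonempty Zariski open set of complex parameters on which $H|_\Omega$ determines the summands $\Phi(x_j,c_j)$ up to order. We shrink this set so that three further conditions hold: no coordinate vanishes, the kernel is given by (A.1), and the $K$ vectors $(x_j[k]c_j[k])_{|k|\le B}$ are linearly independent.

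The conjugate-symmetric parameters are Zariski dense in the complex ones. All of our conditions are invariant under a common rescaling of the $c_j$, so the normalization $\sum_jc_j[0]=1$ is harmless. Hence the conditions hold for a generic model.

Let $(x_j',c_j')$ be any conjugate-symmetric solution of (II.1). After reordering, $\Phi(x_j',c_j')=\Phi(x_j,c_j)$ for every $j$. Put $\xi[k]=x_j'[k]/x_j[k]$. The antidiagonals $0$ and $1$ show that $\xi[k]\xi[-k]$ and $\xi[k+1]\xi[-k]$ are nonzero and independent of $k$. Therefore

$$x_j'[k]=s_j\zeta_j^k\,x_j[k],\qquad c_j'[m]=s_j^{-2}\zeta_j^{-m}\,c_j[m]\quad(|m|\le m_0)$$

for some nonzero $s_j,\zeta_j$. Conjugate symmetry gives $s_j\in\mathbb R$ and $|\zeta_j|=1$.

Since $m_0\ge B$, equality of the first moments reads

$$\sum_j(s_j^{-1}-1)\,x_j[k]c_j[k]=0,\qquad |k|\le B.$$

By linear independence, $s_j=1$ for all $j$. Thus $x_j'$ is a rotation of $x_j$, and $w_j'=w_j$. ∎

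This argument used only $M_1$ and $H|_\Omega$, and it did not use positivity of the competing distributions. It also recovers $c_j[m]$ for $|m|\le m_0$.

## Appendix C. Proofs of Non-Identifiability

*Proof of Theorem II.2(2).* Let $K_0=\lceil\kappa B+1\rceil$. We vary only the first $K_0$ classes and keep their total weight fixed. Put $e=B+1-K_0$. For $B\ge9$ we have $B\le2e$ and $e\le aB$. Moreover, $n_m\ge K_0$ exactly when $|m|\le2e$.

Consider the real polynomial map whose inputs are the $x_j$ and the $c_j[m]$, for $j\le K_0$ and $|m|\le2e$. Its outputs are the total weight of these classes, their contribution to $M_1$, and their contribution to the antidiagonals $|m|\le2e$ of $H$. Near a generic point, its fibers are manifolds of real dimension at least

$$K_0N-N-1-\sum_{|m|\le2e}(n_m-K_0)=K_0N-N-1-e(2e-1).$$

Since $K_0\ge\kappa B+1$ and $e\le aB$, this exceeds $K_0$ by at least

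$$2\kappa B^2-2-aB(2aB-1)=aB-2>0.$$

For $|m|\le2e$, the matrix $V_m$ of these classes has full column rank. So, along the fiber, the $c_j[m]$ are smooth functions of the signals, and the signals themselves sweep out a manifold of dimension greater than $K_0$. The lists in which every signal is a rotation of an original signal form a finite union of tori of dimension at most $K_0$. Hence there are arbitrarily close points of the fiber that contain a new orbit.

For $2e<m\le2B$, the matrix $V_m$ has full row rank. A small change of the $c_j[m]$, and of their conjugates $c_j[-m]$, therefore matches the remaining antidiagonals. These coefficients do not enter $M_1$, because $2e\ge B$.

Finally, the Toeplitz matrices $(c_j[k-l])_{|k|,|l|\le B}$ of a generic model are positive definite, and they remain so under small changes. By the Carathéodory–Toeplitz theorem, the new coefficients come from positive measures on the circle. They thus define a valid model. ∎

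*Proof of Proposition II.3.* After relabeling the classes and rotating $x_2$, we may assume $\rho_1=\rho_2$. Put $W=w_1+w_2$, and write

$$x_1=\bar x+\alpha h,\qquad x_2=\bar x-\beta h,$$

where $h=x_1-x_2\ne0$, $\alpha=w_2/W$ and $\beta=w_1/W$. For $s>0$, define

$$x_1'=\bar x+s\alpha h,\qquad x_2'=\bar x-s^{-1}\beta h,\qquad w_1'=\frac{W\beta}{s^2\alpha+\beta},\qquad w_2'=W-w_1'.$$

For every $s$, the normalized two-point distribution of signals has mean $\bar x$ and covariance $\alpha\beta\,h\otimes h$. The rotation is independent of the choice between these two classes, so the first two moments do not depend on $s$.

On the other hand, $\|x_1'\|^2$ is a nonconstant polynomial in $s$. For all but finitely many $s$, the signal $x_1'$ is therefore not a rotation of any original signal. ∎

## Appendix D. Proof of Corollary II.4

**Upper bound.** Let $\theta$ collect the signals and the $c_j[m]$ with $|m|\le m_0$, and let $\mathcal M(\theta)=(M_1,H|_\Omega)$. The parameters of all models that obey the norm bound form a compact set $\Theta$. Permutations and rotations act on $\Theta$ by isometries $\gamma$ that preserve $\mathcal M$.

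By (A.1) and the linear independence used in Appendix B, a real kernel vector of $d\mathcal M$ at the true parameter $\theta$ has $s_j=0$ and $\beta_j\in\iota\mathbb R$. So the kernel is the tangent space to the orbit of $\theta$. We claim that, for some $L$,

$$\min_\gamma\|\gamma\theta'-\theta\|\le L\,\|\mathcal M(\theta')-\mathcal M(\theta)\|\qquad\text{for all }\theta'\in\Theta. \tag{D.1}$$

Otherwise, there are points $\theta_r\ne\theta$, each optimally aligned with $\theta$, such that

$$\|\mathcal M(\theta_r)-\mathcal M(\theta)\|\,/\,\|\theta_r-\theta\|\to0.$$

Compactness and the uniqueness proved in Appendix B give $\theta_r\to\theta$. By alignment, $\theta_r-\theta$ is orthogonal to the orbit at $\theta$. A limit of the normalized differences is then a unit vector that lies in the kernel and is orthogonal to it. This contradiction proves (D.1).

The empirical moments $\widehat{\mathcal M}$ satisfy $\mathbb E\|\widehat{\mathcal M}-\mathcal M(\theta)\|^2=O(\sigma^4/n)$. A least-squares minimizer $\hat\theta\in\Theta$ satisfies

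$$\|\mathcal M(\hat\theta)-\mathcal M(\theta)\|\le2\|\widehat{\mathcal M}-\mathcal M(\theta)\|.$$

Now apply (D.1).

**Lower bounds.** We recall the standard moment comparison [4], [5]. Suppose that two models share their first $d-1$ moments, where $d\ge2$. Let $U,U'$ be their noiseless observations, in real coordinates in which the noise is $\mathcal N(0,\sigma^2I)$. Subtract their common mean, and let $r_0$ bound their norms.

Let $\Lambda,\Lambda'$ be the densities of the noisy observations relative to $\mathcal N(0,\sigma^2I)$. Jensen's inequality gives $\Lambda'\ge e^{-r_0^2/(2\sigma^2)}$. The identity $\mathbb E_{\mathcal N(0,\sigma^2I)}[\Lambda\Lambda']=\mathbb E\,e^{\langle U,U'\rangle/\sigma^2}$, for independent $U,U'$, and its analogues for $\Lambda^2$ and $\Lambda'^2$ give

$$\mathbb E_{\mathcal N(0,\sigma^2I)}(\Lambda-\Lambda')^2=\sum_{r\ge d}\frac{\|\mathbb EU^{\otimes r}-\mathbb EU'^{\otimes r}\|^2}{r!\,\sigma^{2r}}=O(\sigma^{-2d}).$$

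The $\chi^2$-divergence per observation is thus $O(\sigma^{-2d})$. Consequently, the total variation distance between the two samples tends to zero when $n=o(\sigma^{2d})$.

Part 2 follows with $d=3$ from Appendix C. For part 1, multiply $x_1[\pm1]$ by a real $s\ne1$ close to $1$, and divide $c_1[\pm1]$ by $s$. The Toeplitz matrix of $c_1$ remains positive definite and $M_1$ is unchanged, while the orbit of $x_1$ changes. Take $d=2$. ∎

## Appendix E. Proofs for the Algorithms

*Proof of Proposition II.5.* The equations in Step 1 are the moment equations of the signals truncated to bandwidth $b$. Since $K=b/4-24$, Appendix B applies. It shows that Step 1 returns the true $x_j[k]$ and $c_j[k]$ for $|k|\le b$, up to a permutation and rotations. Apply this permutation and these rotations to the true model.

Suppose that all frequencies below $k$ have been recovered. By (II.1), the true coefficients at frequency $k$ satisfy both systems in Step 2. The matrices of these systems are

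$$\big(x_j[p]x_j[k-p]\big)_{p,j\le K}\qquad\text{and}\qquad\big(x_j[-p]c_j[k-p]\big)_{p,j\le K}.$$

They involve only known coefficients. Since $k>2K$, distinct entries of each matrix involve distinct variables, so both determinants are nonzero polynomials. Permutations and rotations do not affect whether they vanish. Both systems are therefore generically invertible, and the claim follows by induction. ∎

*Proof of Proposition III.1.* For $k,l\in\{-1,0,1\}$ with $|k+l|\le1$, the rank assumptions give

$$H[k,l]^+=(X_l^T)^+\,C_{k+l}^{-1}\,X_k^+.$$

Substituting (III.1) into Step 1 yields

$$Z=X_0\,C_{-1}C_0^{-1}C_1C_0^{-1}\,X_0^+.$$

The nonzero eigenvalues of $Z$ are thus the distinct numbers $\mu_j=|c_j[1]|^2/w_j^2$. After reordering the classes, $V=X_0\operatorname{diag}(\lambda_j)$ with all $\lambda_j\ne0$. Hence $\alpha_j=w_j/\lambda_j$ and $\beta_j=w_j/\lambda_j^2$, and Step 4 returns $X_0$ and $C_0$.

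Rotate each class so that $c_j[1]>0$. This does not change $X_0$, and Step 4 then returns $C_1$. Steps 5 and 6 are correct by induction, because

$$H[k,0](X_0^T)^+=X_kC_k,\qquad H[k,-1](X_1^*)^+=X_kC_{k-1}.$$

The diagonal matrix $C_k$ is determined uniquely, since $X_k$ has no zero column.

Near the exact moments, every step is a smooth function of its input. Indeed, the matrices that are pseudo-inverted have rank exactly $K$, the selected eigenvalues are simple and nonzero, and all denominators are nonzero. The output does not depend on the scaling of the eigenvectors. The empirical moments have error $O_P(\sigma^2/\sqrt n)$, and hence so does the output. ∎

## References

[1] G. Drozatz, T. Bendory, and N. Sharon, "Provable algorithms for multi-reference alignment over SO(2)," arXiv:2504.19140, 2025.

[2] E. Abbe, T. Bendory, W. Leeb, J. M. Pereira, N. Sharon, and A. Singer, "Multireference alignment is easier with an aperiodic translation distribution," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

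[3] T. Bendory, D. Edidin, J. Katz, S. Kreymer, and N. Sharon, "Provable orbit recovery over SO(3) from the non-uniform second moment," arXiv:2602.20590, 2026.

[4] A. S. Bandeira, J. Niles-Weed, and P. Rigollet, "Optimal rates of estimation for multi-reference alignment," *Math. Stat. Learn.*, vol. 2, 2020.

[5] E. Abbe, J. M. Pereira, and A. Singer, "Estimation in the group action channel," in *Proc. IEEE ISIT*, 2018.

[6] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet, and A. Singer, "The sample complexity of multireference alignment," *SIAM J. Math. Data Sci.*, vol. 1, 2019.

[7] N. Boumal, T. Bendory, R. R. Lederman, and A. Singer, "Heterogeneous multireference alignment: A single pass approach," in *Proc. CISS*, 2018.

[8] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. S. Wein, "Estimation under group actions: Recovering orbits from invariants," *Appl. Comput. Harmon. Anal.*, vol. 66, 2023.

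[9] A. Moitra and A. S. Wein, "Spectral methods from tensor networks," in *Proc. STOC*, 2019.

[10] C. Ma, T. Bendory, N. Boumal, F. Sigworth, and A. Singer, "Heterogeneous multireference alignment for images with application to 2D classification in single particle reconstruction," *IEEE Trans. Image Process.*, vol. 29, 2020.

[11] A. Belouchrani, K. Abed-Meraim, J.-F. Cardoso, and E. Moulines, "A blind source separation technique using second-order statistics," *IEEE Trans. Signal Process.*, vol. 45, 1997.

[12] M. Anderson, T. Adalı, and X.-L. Li, "Joint blind source separation with multivariate Gaussian model: Algorithms and performance analysis," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[13] A. Massarenti and M. Mella, "Bronowski's conjecture and the identifiability of projective varieties," *Duke Math. J.*, vol. 173, 2024.

[14] A. Taveira Blomenhofer, "Gaussian mixture identifiability from degree 6 moments," arXiv preprint, 2023.

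[15] J. Draisma, "A tropical approach to secant dimensions," *J. Pure Appl. Algebra*, vol. 212, 2008.

[16] T. Bendory, N. Boumal, C. Ma, Z. Zhao, and A. Singer, "Bispectrum inversion with application to multireference alignment," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[17] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.
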